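\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Maximizing Strong Substitutes over Divisible Goods\\ in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many rounds of queries are needed to maximize a hidden valuation under a cardinality constraint. Our main result concerns $n$ divisible goods and valuations on $[0,1]^n$ that are strong substitutes ($\mathrm{M}^\natural$-concave). Given supergradient queries, a deterministic algorithm gets within distance $\varepsilon$ of an optimal bundle in $\operatorname{polylog}(n/\varepsilon)$ rounds, with $\poly(n,\log(1/\varepsilon))$ queries. For Lipschitz valuations, value queries give an additive approximation with bounds of the same form. General concave functions are known to require $\tilde\Omega(n^{1/3})$ rounds already for constant accuracy.

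For indivisible goods we obtain two restricted results, both randomized and using value queries. With $M$ copies of each good, $\operatorname{polylog}(nM)$ rounds suffice to get within an expected $O(n\log n)$ units of an optimal bundle. For submodular valuations that are capped at $k$ items, the setting that led Kupfer and Nisan to the hidden edge problem, $O(\log^2 n)$ rounds find an exact optimum, whereas a single round requires $\Omega(n^{k-1})$ queries for fixed $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A buyer has a hidden valuation $f$ over $n$ goods, and you must find her best bundle of total size at most $k$. You may name a bundle and ask for its value, or for the marginal value of each good at that bundle. Polynomially many questions can be asked at once. If the goods are substitutes, how many rounds of questions do you need?

Kupfer and Nisan~\cite[Appendix A]{KN} arrived at the problem of finding a hidden edge through this question, for assignment (OXS) valuations. They solved it in one round when $k=2$ and the valuation consists of two unit-demand agents. For general gross substitutes, Kupfer, Qian, Balkanski and Singer~\cite{KQBS} obtained a $(1-\varepsilon)$-approximation in $O(\log n)$ rounds for constant $\varepsilon$.

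Substitutes are special, however, because they can be optimized to \emph{arbitrary} accuracy in polynomial time. All the published algorithms we know of that do so (greedy, scaling and cutting planes) use a number of rounds that is polynomial in $n$. We show that for divisible goods a polylogarithmic number is enough.

\subsection{Warmup}

Suppose that $f(x)=\sum_i f_i(x_i)$, where each $f_i$ is concave on $[0,1]$. If we knew the total amount that the optimum $x^*$ takes from some half $U$ of the goods, we could solve the two halves in parallel and be done after $\log n$ such splits. When goods interact this plan seems to fail, because the best choice inside $U$ depends on the entire bundle outside $U$.

For strong substitutes the plan can be repaired by letting the valuation choose the split. Take any bundle $x$, and let $U$ be the half of the goods with the highest marginal values at $x$. Optimize each half while the other is frozen at $x$. We prove that the error on each half is exactly $x^*(U)-x(U)$, however far $x$ is from $x^*$. So we only need a bundle $x$ that takes about the right total amount from \emph{its own} top half. This error is an instantaneous regret in the sense of online learning, and a regret minimizer makes it small on average within polylogarithmically many steps.

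\subsection{Our Results}

Strong substitutes over divisible goods are the $\mathrm M^\natural$-concave functions of Murota and Shioura~\cite{MS}; the definition is in Section~\ref{sec:model}. They include fractional assignment valuations, valuations defined by network flows with convex costs, and the concave closure of every gross substitutes valuation~\cite{Murota,MS}. Throughout, valuations are finite on their whole box, and need not be monotone. A bundle is \emph{feasible} if $\sum_i x_i\le k$. A \emph{marginal query} returns a supergradient of $f$ at the queried bundle.

\begin{theorem}\label{thm:main}
Let $f:[0,1]^n\to\R$ be a strong substitutes valuation that has a supergradient at every point, and let $0<\varepsilon<1$. There is a deterministic algorithm that outputs a feasible bundle within $\ell_1$-distance $\varepsilon$ of an optimal feasible bundle, using $O(\log^3 n\cdot\log^4(n/\varepsilon))$ rounds and $\poly(n,\log(1/\varepsilon))$ marginal queries.

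A randomized algorithm achieves expected distance at most $\varepsilon$ using $O(\log^3 n\cdot\log^2(n/\varepsilon))$ rounds and $O(n\log^2 n\cdot\log^2(n/\varepsilon))$ marginal queries.
\end{theorem}

These bounds involve no Lipschitz, smoothness or curvature parameter. The algorithms query only feasible bundles, and use only the order and the signs of the marginal values. Subtracting prices from $f$ and taking $k=n$ gives the same bounds for computing the buyer's demand. With feasible queries, $\Omega(\log n/\log\log n)$ rounds are necessary (Proposition~\ref{pro:lower}).

The method tolerates errors, which lets us use value queries and handle goods that come in several indivisible copies.

\begin{theorem}\label{thm:value}
The following hold with value queries alone.
\begin{itemize}
\item Let $f:[0,1]^n\to\R$ be strong substitutes and $L$-Lipschitz in $\ell_1$, for a given $L$. A deterministic algorithm finds a feasible bundle whose value is within $\varepsilon L$ of the optimum, using $O(\log^3 n\cdot\log^5(n/\varepsilon))$ rounds and $\poly(n,\log(1/\varepsilon))$ queries.
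\item Let $f:\{0,\dots,M\}^n\to\R$ be strong substitutes and let $k$ be an integer. A randomized algorithm finds a feasible bundle at expected $\ell_1$-distance $O(n\log n)$ from an optimal one, using $O(\log^3 n\cdot\log^2(nM))$ rounds and $\poly(n,\log M)$ queries.
\end{itemize}
\end{theorem}

The second item says nothing when there is one copy of each good, and we do not know whether polylogarithmically many rounds suffice for exact maximization in that case. They do suffice under the assumption made in~\cite{KN} that $f$ is \emph{capped at $k$}, meaning that a set of more than $k$ items is worth as much as its best $k$-subset. Here the task is to find an optimal $k$-set.

\begin{theorem}\label{thm:capped}
For submodular valuations $f:2^{[n]}\to\R$ that are capped at $k$, a randomized algorithm finds an optimal $k$-set with probability at least $1-1/n$, using $O(\log^2 n)$ rounds of $O(n^2)$ value queries each. For $2\le k\le n-4$, every one-round algorithm with success probability at least $2/3$ makes at least $\frac1{10}2^{-k}\binom n{k-1}$ value queries, even on OXS valuations with $k$ agents.
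\end{theorem}

Table~\ref{table:results} collects the upper bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
Goods & Queries & Guarantee & Rounds\\ \hline
Divisible & marginal & distance $\varepsilon$, deterministic & $O(\log^3 n\log^4(n/\varepsilon))$\\
Divisible & marginal & expected distance $\varepsilon$ & $O(\log^3 n\log^2(n/\varepsilon))$\\
Divisible, $L$-Lipschitz & value & value loss $\varepsilon L$, deterministic & $O(\log^3 n\log^5(n/\varepsilon))$\\
$M$ copies & value & expected distance $O(n\log n)$ & $O(\log^3 n\log^2(nM))$\\
One copy, capped & value & exact, with probability $1-1/n$ & $O(\log^2 n)$
\end{tabular}
\caption{Upper bounds for strong substitutes, with polynomially many queries.}
\label{table:results}
\end{table}

\subsection{Paper's Structure}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Theorems~\ref{thm:main}, \ref{thm:value} and~\ref{thm:capped} are proved in Sections~\ref{sec:main}, \ref{sec:value} and~\ref{sec:capped}, respectively. Section~\ref{sec:discussion} lists open problems.

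\section{Context and Related Work}\label{sec:related}

\subsection{Motivations}

\begin{itemize}
\item \textbf{Substitutes.} Gross substitutes were introduced by Kelso and Crawford~\cite{KC}. For single copies they coincide with $\mathrm M^\natural$-concave functions~\cite{FY}, contain the OXS valuations, and are submodular~\cite{LLN}. For several copies the term strong substitutes is due to Milgrom and Strulovici~\cite{MilS}. Beyond single copies it is a stronger requirement than the ordinary substitutes condition.

\item \textbf{Adaptive complexity.} Counting rounds of value queries in submodular maximization began with Balkanski and Singer~\cite{BS}. The work closest to ours is~\cite{KQBS}. Besides its approximation algorithm, it shows that a nearly logarithmic number of rounds is needed when only feasible sets are queried.

\item \textbf{Parallel convex optimization.} For concave functions on the cube that are $1$-Lipschitz in $\ell_\infty$, Nemirovski~\cite{Nem} proved that polynomially many queries require $\tilde\Omega(n^{1/3})$ rounds. The known upper bounds include $\tilde O(n)$ rounds by cutting planes~\cite{LSW}, and $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds~\cite{CGJS}. Polynomial lower bounds persist for structured problems close to ours: submodular minimization and matroid intersection~\cite{CCK}, and finding a matroid basis with independence queries~\cite{KUW}. Theorem~\ref{thm:main} shows that finite $\mathrm M^\natural$-concave functions on the cube escape this barrier.
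\end{itemize}

\subsection{Techniques}

Splitting the ground set and recursing on both sides is the idea of the decomposition algorithm of Fujishige~\cite{Fuj} and Groenevelt~\cite{Gro} for separable objectives over a polymatroid. There each split is exact and is found by submodular minimization. Our splits are approximate and are found by regret minimization. Using local information to bound an $\mathrm M$-concave maximizer goes back to Shioura's minimizer cut~\cite{Shi}, and the monotonicity properties in Lemma~\ref{lem:mono} are of a standard kind~\cite{Murota}.

Our regret minimizer combines the positive and negative weights of Kivinen and Warmuth~\cite{KW} with the update of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS}. The algorithm of Section~\ref{sec:capped} is an application of the random prefix method of~\cite{KUW,BRS}.

\section{Model and Preliminaries}\label{sec:model}

We assume $n\ge2$, and that $k$ is positive and at most the total supply. Queries in a round may depend only on the answers of earlier rounds. We count rounds and queries, and allow exact real arithmetic between rounds. A supergradient of $f$ at $x$ is a vector $p$ with $f(y)\le f(x)+\ip{p}{y-x}$ for all $y$. The oracle fixes an arbitrary one for each $x$.

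We write $x(A)=\sum_{i\in A}x_i$ and $\norm{x}_A=\sum_{i\in A}|x_i|$. A norm without a subscript is the $\ell_1$ norm, and $e_i$ is the $i$th unit vector. We extend every bundle by a \emph{slack good} $x_0=k-\sum_{i\geq1} x_i$. The valuation ignores this coordinate, and its marginal value is $p_0=0$.

\begin{definition}
A continuous concave function $f:[0,1]^n\to\R$ is \emph{strong substitutes} if, for all extended bundles $x,y$ and every $i\in\{0,\dots,n\}$ with $x_i>y_i$, there is $j\in\{0,\dots,n\}$ with $x_j<y_j$ such that
\begin{equation}\label{eq:exchange}
f(x)+f(y)\le f\big(x-\alpha(e_i-e_j)\big)+f\big(y+\alpha(e_i-e_j)\big)
\end{equation}
for all sufficiently small $\alpha>0$. A function on $\{0,\dots,M\}^n$ is strong substitutes if it has this exchange property with $\alpha=1$.
\end{definition}

The algorithm recurses on the following objects.

\begin{definition}
An \emph{instance} consists of a finite set $E$, a nonempty polytope
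\[
\Delta=\{x\in\R^E \mid 0\le x\le c,\ x(E)=k\},
\]
and a continuous, strictly concave $F:\Delta\to\R$ that has the exchange property~\eqref{eq:exchange} on $\Delta$, with $i,j\in E$.
\end{definition}

The feasible bundles form such a polytope, with $E=\{0,\dots,n\}$ and $c_0=k$. (Taking $c_0=0$ handles the constraint $\sum_{i\ge1}x_i=k$ in the same way.) Adding a linear function preserves~\eqref{eq:exchange}. So does adding $-\mu\norm{x}_2^2$ for $\mu>0$, because a small exchange moves $x$ and $y$ toward each other in both coordinates. We will obtain strict concavity in this way.

The \emph{demand} $D(p)$ at prices $p\in\R^E$ is the unique maximizer of $F(x)-\ip px$ on $\Delta$. The optimum is $x^*=D(0)$. Adding a constant to all prices does not change the demand.

For $A\subseteq E$ and $b\in\Delta$, let $\Delta(A,b)$ be the set of points of $\Delta$ that agree with $b$ outside $A$. The restriction of $F$ to it is an instance on $A$, which we call the \emph{sub-instance} $(A,b)$. We denote its demand by $D(p;A,b)$ and its optimum by $\opt(A,b)$.

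\begin{lemma}\label{lem:mono}
In every instance the following hold.
\begin{enumerate}
\item[(a)] If $p\le p'$ and $p_i=p'_i$, then $D(p)_i\le D(p')_i$.
\item[(b)] If $b\le b'$ outside $A$, then $\opt(A,b)\ge\opt(A,b')$ on $A$.
\item[(c)] $\norm{\opt(A,b)-\opt(A,b')}_A\le\norm{b-b'}_{E\setminus A}$ for all $b,b'\in\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x=D(p)$ and $y=D(p')$, and suppose that $x_i>y_i$. Apply~\eqref{eq:exchange}. The exchange does not decrease $F(x)+F(y)$, and it changes $-\ip px-\ip{p'}y$ by $\alpha(p'_j-p_j)\ge0$. This contradicts the uniqueness of the two maximizers.

(b) Let $x=\opt(A,b')$ and $y=\opt(A,b)$, and suppose that $x_i>y_i$ for some $i\in A$. Since $x\ge y$ outside $A$, the index $j$ given by~\eqref{eq:exchange} lies in $A$. Both exchanged points therefore stay in their sub-instances, which again contradicts uniqueness.

(c) If $b\le b'$ outside $A$, then by (b) the left side equals $b(A)-b'(A)$, which is the right side. In general we may assume that $c(A)>0$. By subdividing the segment from $b$ to $b'$ we may also assume that $\norm{b-b'}\le c(A)/2$. Define $b''$ outside $A$ as the coordinatewise minimum of $b$ and $b'$ if $b(A)\le c(A)/2$, and as their maximum otherwise. In both cases the amount left for $A$ lies in $[0,c(A)]$, so $b''$ extends to a point of $\Delta$. Apply the first case to the pairs $b,b''$ and $b'',b'$, and add.
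\end{proof}

\section{Maximizing over Divisible Goods}\label{sec:main}

\subsection{Splitting along marginal values}

A partition $A_1,\dots,A_m$ is \emph{sorted} by $p$ if $p_i\ge p_{i'}$ whenever $i$ lies in an earlier part than $i'$. Parts may be empty. We write $U_j=A_1\cup\dots\cup A_j$. The next lemma is the structural core of the paper.

\begin{lemma}\label{lem:split}
Let $x=D(p)$, let $A_1,\dots,A_m$ be a partition of $E$ sorted by $p$, and put $\delta_j=x^*(U_j)-x(U_j)$. Then
\[
\sum_{j=1}^m\norm{\opt(A_j,x)-x^*}_{A_j}\le2\sum_{j=1}^{m-1}\delta_j .
\]
\end{lemma}
\begin{proof}
First consider a sorted partition into two parts $U,V$. We claim that
\begin{equation}\label{eq:two}
\opt(U,x)\le x^*\ \text{ on }U,\qquad \opt(V,x)\ge x^*\ \text{ on }V.
\end{equation}
Shift the prices so that $p\ge0$ on $U$ and $p\le0$ on $V$, and let $z=D(\min(p,0))$. The vector $\min(p,0)$ is at most $p$, with equality on $V$, and it is at most $0$, with equality on $U$. By Lemma~\ref{lem:mono}(a), $z\le x$ on $V$ and $z\le x^*$ on $U$. The prices defining $z$ vanish on $U$, so $z=\opt(U,z)$. Lemma~\ref{lem:mono}(b) now gives $\opt(U,x)\le z\le x^*$ on $U$.

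Similarly, $z'=D(\max(p,0))$ satisfies $z'\ge x$ on $U$, $z'\ge x^*$ on $V$, and $z'=\opt(V,z')$. Hence $\opt(V,x)\ge z'\ge x^*$ on $V$, which proves~\eqref{eq:two}.

Now fix $j$ and let $y=\opt(U_j,x)$. By~\eqref{eq:two}, $y\le x^*$ on $U_j$. Since $y(U_j)=x(U_j)$, we get $\norm{y-x^*}_{U_j}=\delta_j$. In the sub-instance $(U_j,x)$ the optimum is $y$, and the demand at $p$ is still $x$. Applying~\eqref{eq:two} there, to the parts $U_{j-1},A_j$, gives $\opt(A_j,x)\ge y$ on $A_j$. Therefore
\[
\norm{\opt(A_j,x)-y}_{A_j}=x(A_j)-y(A_j)=y(U_{j-1})-x(U_{j-1})\le\delta_{j-1}.
\]
The $j$th term of the sum is thus at most $\delta_{j-1}+\delta_j$, and $\delta_0=\delta_m=0$.
\end{proof}

All of our query models are handled through one operation.

\begin{definition}
A \emph{probe of tolerance $\tau$} receives $A\subseteq E$ and $w\in\Delta$. It returns a point $x\in\Delta(A,w)$ and a ranking of $A$. The ranking is non-increasing in some price vector $p$, and
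\[
\norm{x-w}\le\tau|A|,\qquad \norm{D(p;A,w)-x}\le\tau|A|.
\]
\end{definition}

Our probes will be deterministic. Fix an integer $m\ge2$. We cut the ranking returned by a probe into consecutive parts $A_1,\dots,A_m$ of size at most $\lceil|A|/m\rceil$. The \emph{gain vector} of the probe is $\ell=\frac1m\sum_{j<m}\one_{U_j}\in[0,1]^A$.

\begin{lemma}\label{lem:probe}
Let $y^*=\opt(A,w)$. The outcome of a probe at $(A,w)$ satisfies
\[
\sum_{j=1}^m\norm{\opt(A_j,x)-y^*}_{A_j}\le 2m\ip{\ell}{y^*-w}+3m\tau|A|.
\]
\end{lemma}
\begin{proof}
Let $x'=D(p;A,w)$. With $x'$ in place of $x$, the left side is at most $2m\ip\ell{y^*-x'}$, by Lemma~\ref{lem:split} in the sub-instance $(A,w)$. By Lemma~\ref{lem:mono}(c), returning from $x'$ to $x$ adds at most $\tau|A|$ for each part. Finally, $w-x'$ has sum zero and norm at most $2\tau|A|$, so $\ip\ell{w-x'}\le\tau|A|$.
\end{proof}

\subsection{Finding a good split}

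The term $\ip\ell{y^*-w}$ is the regret of playing $w$ instead of $y^*$. We need it to be small compared with the distance of $y^*$ from our current estimate $r$. The learner must achieve this without knowing that distance, since we do not know how the error of $r$ is divided among the sub-instances.

\begin{lemma}\label{lem:regret}
Let $r\in\Delta$, $\beta>0$ and $0<\eta\le\frac12$. Let $\Lambda\ge1$ satisfy $\max_i c_i\le\beta e^\Lambda$, and let $T\ge\Lambda/\eta^2$. For every sub-instance $(A,b)$ there is a deterministic rule that chooses $w_t\in\Delta(A,b)$ after seeing $\ell_1,\dots,\ell_{t-1}\in[0,1]^A$, such that for all $y\in\Delta(A,b)$,
\[
\frac1T\sum_{t=1}^T\ip{\ell_t}{y-w_t}\le2\eta\big(\norm{y-r}_A+\beta|A|\big).
\]
\end{lemma}
\begin{proof}
We work in the coordinates of $A$. Let $W$ be the set of nonnegative $u=(u^+,u^-)\in\R^A\times\R^A$ such that $r+u^+-u^-\in\Delta(A,b)$. It is closed and convex, and it contains strictly positive vectors. Let
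\[
\KL(v\,\|\,u)=\sum_s \Big(v_s\ln\frac{v_s}{u_s}-v_s+u_s\Big)\ge0 .
\]
Start from $\tilde u_1=\beta\one$. At time $t$, let $u_t$ minimize $\KL(\cdot\,\|\,\tilde u_t)$ over $W$, and play $w_t=r+u_t^+-u_t^-$. Then put $g_t=(\ell_t,-\ell_t)$ and $\tilde u_{t+1,s}=u_{t,s}(1+\eta g_{t,s})$.

The minimizer $u_t$ is strictly positive, since $v\ln v$ has slope $-\infty$ at $0$. Its first-order optimality condition gives $\KL(v\,\|\,u_t)\le\KL(v\,\|\,\tilde u_t)$ for all $v\in W$. Let $v\in W$ consist of the positive and negative parts of $y-r$, so that $\norm v=\norm{y-r}_A$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$,
\begin{align*}
\KL(v\,\|\,\tilde u_{t+1})-\KL(v\,\|\,\tilde u_t)
&\le-\sum_s v_s\ln(1+\eta g_{t,s})+\eta\ip{g_t}{u_t}\\
&\le-\eta\ip{\ell_t}{y-w_t}+\eta^2\norm v .
\end{align*}
Also $\KL(v\,\|\,\tilde u_1)\le\Lambda\norm v+2\beta|A|$. Summing over $t$ bounds the average regret by
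\[
\frac{\Lambda\norm v+2\beta|A|}{\eta T}+\eta\norm v\le 2\eta\big(\norm v+\beta|A|\big).\qedhere
\]
\end{proof}

\subsection{The algorithm}

Let $N=|E|\ge2$, $C=\max(1,\max_ic_i)$ and $0<\varepsilon<1$. Set
\[
h=\lceil\log_mN\rceil,\qquad \beta=\frac\varepsilon N,\qquad \Lambda=\ln\frac{8NC}\varepsilon,\qquad \eta=\frac1{16mh},\qquad T=\lceil\Lambda/\eta^2\rceil .
\]
Given an estimate $r\in\Delta$, the procedure $\textsc{Refine}_r(A,b)$ returns values for the coordinates in $A$.

\begin{enumerate}
\item If $|A|=1$, return the corresponding coordinate of $b$.
\item For $t=1,\dots,T$, choose $w_t\in\Delta(A,b)$ by Lemma~\ref{lem:regret} and probe $(A,w_t)$. This gives a point $x_t$, a partition $A^t_1,\dots,A^t_m$ and a gain vector $\ell_t$.
\item Pick $t\in\{1,\dots,T\}$ uniformly at random.
\item Run $\textsc{Refine}_r(A^t_j,x_t)$ on all nonempty parts in parallel, and concatenate the results.
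\end{enumerate}

The recursion has depth at most $h$, and every call uses the same $r$. By induction the result respects the capacities and has sum $b(A)$. In particular $\textsc{Refine}_r(E,r)\in\Delta$.

\begin{lemma}\label{lem:refine}
$\Ex\norm{\textsc{Refine}_r(E,r)-x^*}\le\frac13\big(\norm{r-x^*}+\varepsilon\big)+4mh\tau N$.
\end{lemma}
\begin{proof}
The sets $A$ of the calls at depth $d$ partition $E$, if we carry finished singletons down to depth $h$. Let $z^d$ be the vector that equals $\opt(A,b)$ on the set $A$ of each such call $(A,b)$. Then $z^0=x^*$, and $z^h$ is the output.

Condition on the calls at depth $d$, and consider one of them with $|A|>1$. Average Lemma~\ref{lem:probe} over $t$, and apply Lemma~\ref{lem:regret} with $y=\opt(A,b)$. This gives
\[
\Ex\norm{z^{d+1}-z^d}_A\le4m\eta\big(\norm{z^d-r}_A+\beta|A|\big)+3m\tau|A|.
\]
The same bound is trivial for singletons. Write $\gamma=4m\eta=\frac1{4h}$, $R=\norm{r-x^*}$ and $a_d=\Ex\norm{z^d-x^*}$. Summing over the calls and using the triangle inequality,
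\[
a_{d+1}\le(1+\gamma)a_d+\gamma(R+\varepsilon)+3m\tau N .
\]
Since $a_0=0$ and $(1+\gamma)^h\le e^{1/4}<\frac43$, we get $a_h\le\frac43h\big(\gamma(R+\varepsilon)+3m\tau N\big)$, as claimed.
\end{proof}

\begin{lemma}\label{lem:master}
Using probes of tolerance $\tau$, one can find a point of $\Delta$ at distance at most $\varepsilon+6mh\tau N$ from $x^*$ in either of the following senses.
\begin{enumerate}
\item[(a)] In expectation, with $m=2$, using $O(\Lambda^2\log^3N)$ rounds of probes and $O(N\Lambda^2\log^2N)$ probes in total.
\item[(b)] Deterministically, with $m=\lceil\Lambda\rceil$, using $O(\Lambda^4\log^3N)$ rounds of probes and $(N\Lambda)^{O(1)}$ probes in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from any $r\in\Delta$, and replace $r$ by $\textsc{Refine}_r(E,r)$ a total of $J=\lceil\Lambda\rceil$ times. By Lemma~\ref{lem:refine} the final expected distance is at most
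\[
3^{-J}NC+\tfrac\varepsilon2+6mh\tau N\le\varepsilon+6mh\tau N .
\]
The number of rounds is at most $JhT=O(m^2h^3\Lambda^2)$. Each recursion tree has fewer than $N$ internal nodes, so there are at most $JNT$ probes. This proves (a).

For (b), run step 4 for all $T$ values of $t$ in parallel and return the average of the results. By induction, this procedure returns the expectation of the output of the randomized one. By convexity it lies in $\Delta$ and satisfies the bound of Lemma~\ref{lem:refine}. The number of rounds is still at most $JhT$, and the number of probes is at most $J(mT)^h$. For $m=\lceil\Lambda\rceil$ we have $h=O(m)$ and $T=O(m^5)$. Since $m^h\le mN$, the number of probes is $(mN)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $N=n+1$ and $C\le n$, so $\Lambda=O(\log(n/\varepsilon))$. To probe $(A,w)$, make a marginal query at $w$. Return $x=w$ and the ranking of $A$ by decreasing marginal value, with ties broken in favor of smaller indices. Run either algorithm of Lemma~\ref{lem:master}.

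The function $f$ need not be strictly concave, so for the analysis we perturb it. Fix $\nu_0>\nu_1>\dots>\nu_n$, and for $\zeta>0$ consider the instance
\[
F_\zeta(x)=f(x)+\zeta\ip\nu x-\zeta^2\norm x_2^2 .
\]
If $p$ is a supergradient of $f$ at $w$, then $p'=p+\zeta\nu-2\zeta^2w$ is a supergradient of $F_\zeta$ at $w$, and hence $D(p';A,w)=w$. For small $\zeta$ our ranking is decreasing in $p'$.

Over all of its random choices the algorithm queries finitely many points, and it does not depend on $\zeta$. So for all sufficiently small $\zeta$, every probe has tolerance $0$ for $F_\zeta$. The output is then within (expected) distance $\varepsilon$ of the maximizer $x_\zeta$ of $F_\zeta$. Let $x^\circ$ be a limit point of $x_\zeta$ as $\zeta\to0$. By continuity $x^\circ$ maximizes $f$ on $\Delta$, and the same distance bound holds for it.
\end{proof}

We record one more property of this limit point. For every maximizer $y$ of $f$ on $\Delta$, the inequalities $F_\zeta(x_\zeta)\ge F_\zeta(y)$ and $f(x_\zeta)\le f(y)$ give $\ip\nu{x_\zeta}\ge\ip\nu y-\zeta k^2$. Hence
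\begin{equation}\label{eq:limit}
x^\circ\text{ maximizes }\ip\nu\cdot\text{ among the maximizers of }f\text{ on }\Delta .
\end{equation}

\subsection{A lower bound}

A layered construction in the style of~\cite{BS,KQBS} shows that the number of rounds must grow with $n$.

\begin{proposition}\label{pro:lower}
Consider an algorithm that makes polynomially many value and marginal queries, all at feasible bundles. Suppose that for every $k$ and every strong substitutes valuation on $[0,1]^n$ it gets within distance $1$ of an optimal bundle with constant probability. Then it uses $\Omega(\log n/\log\log n)$ rounds.
\end{proposition}
\begin{proof}
Let $s=\lfloor\log n/(4\log\log n)\rfloor$, $g=\lceil\log^2n\rceil$ and $k=sg$. Let $B_0=[n]$. For $i<s$, form $B_{i+1}$ by keeping each element of $B_i$ independently with probability $\frac1{8s}$, and let $B_{s+1}=\emptyset$. For $i=1,\dots,s$, agent $i$ accepts up to $g$ units from $B_i$, at value $1$ per unit. This is a fractional assignment valuation, and by the max-flow min-cut theorem it equals
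\[
f(x)=\min_{0\le j\le s}\big(jg+x(B_{j+1})\big).
\]
A marginal query returns $\one_{B_{j+1}}$ for the least minimizing $j$. With probability $1-o(1)$ we have $|B_s|\ge k$. The optimum is then $k$, so every optimal bundle has $x(B_s)\ge g$.

Fix the coins of an algorithm with $s-1$ rounds. Consider the run in which round $i+1$ is answered using only the terms $j\le i$. In this run the queries of round $i+1$ depend only on $B_1,\dots,B_i$, and so does the output, with $i=s-1$. Given these sets, each such bundle has $\Ex\,x(B_{i+1})\le g/8$. By the Chernoff bound, $x(B_{i+1})\le g/2$ except with probability $e^{-\Omega(g)}$.

With probability $1-o(1)$ this holds for all of the bundles. The omitted terms are then never minimal, so this run is the real one. Its output has $x(B_s)\le g/2$, and is at distance at least $g/2$ from every optimal bundle.
\end{proof}

\section{Maximizing with Value Queries}\label{sec:value}

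Both parts of Theorem~\ref{thm:value} follow by implementing probes.

\subsection{Divisible goods}

By scaling, assume that $L=1$.

\begin{lemma}\label{lem:diff}
Given $w\in[0,1]^n$ and $0<\xi<1$, one can deterministically find $p\in\R^n$ such that
\[
f(y)\le f(w)+\ip p{y-w}+\xi\qquad\text{for all }y\in[0,1]^n,
\]
using $O(\log(n/\xi))$ rounds of $O(n)$ value queries.
\end{lemma}
\begin{proof}
In this proof vectors have no slack coordinate. Suppose that $a\le b$ and $a_i<b_i$. When we apply~\eqref{eq:exchange} to $b$, $a$ and $i$, the index $j$ must be the slack good. Hence the one-sided partial derivatives satisfy
\begin{equation}\label{eq:dr}
\partial_i^-f(b)\le\partial_i^+f(a).
\end{equation}

Let $Q$ be the least power of two with $Q\ge6n/\xi$, and let $\alpha=Q^{-2}$. For $t=0,\dots,Q$ put
\[
z^t=(1-2/Q)\,w+t\alpha\one,\qquad P_i(t)=\frac{f(z^t+\alpha e_i)-f(z^t)}\alpha\in[-1,1].
\]
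All the points involved lie in $[0,1]^n$. The sum $\sum_iP_i(t)$ drops by at most $2n$ between $t=0$ and $t=Q$. Bisect this range, always keeping the half with the smaller drop. This finds $t\ge1$ with $\sum_i\big(P_i(t-1)-P_i(t)\big)\le2n/Q$. We return $p=P(t)$.

Let $q$ be a supergradient at the interior point $z^t$. The number $P_i(t-1)$ is the average of $\partial_i^+f(z^{t-1}+\theta e_i)$ over $0\le\theta<\alpha$. By concavity and~\eqref{eq:dr},
\[
P_i(t)\le q_i\le\partial_i^-f(z^t)\le P_i(t-1).
\]
Thus $\norm q_\infty\le1$ and $\norm{q-p}\le2n/Q$. Since $\norm{z^t-w}\le2n/Q$,
\[
f(y)\le f(z^t)+\ip q{y-z^t}\le f(w)+\ip q{y-w}+\frac{4n}Q\le f(w)+\ip p{y-w}+\frac{6n}Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:value}]
Use the instance $F(x)=f(x)-\mu\norm x_2^2$ with $\mu=\varepsilon/(2n^2)$. Since $\norm x_2^2\le k^2\le n^2$ on $\Delta$, its maximizer is within $\varepsilon/2$ of optimal for $f$. Apply Lemma~\ref{lem:master}(b) with accuracy $\varepsilon/4$ and $\tau=\varepsilon/(24mhN)$. The output is within distance $\varepsilon/2$ of that maximizer, so it loses at most $\varepsilon$ in total.

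To probe $(A,w)$, apply Lemma~\ref{lem:diff} with $\xi=\mu\tau^2$, and set $p_0=0$. Return $x=w$ and the ranking by $p'=p-2\mu w$. The point $y=D(p';A,w)$ satisfies
\[
0\le F(y)-F(w)-\ip{p'}{y-w}\le\xi-\mu\norm{y-w}_2^2 .
\]
So $\norm{y-w}_2\le\tau$, and hence $\norm{y-w}\le\tau|A|$. Each probe takes $O(\log(n/\varepsilon))$ rounds, which gives the stated bounds.
\end{proof}

\subsection{Several indivisible copies}

We use the following standard properties of $\mathrm M$-concave functions.

\begin{fact}[{\cite[Chapter 6]{Murota}}]\label{fact}
Let $c$ and $k$ be integral, and let $f:\Delta\cap\Z^E\to\R$ have the exchange property with $\alpha=1$.
\begin{enumerate}
\item[(a)] The concave closure $\bar f:\Delta\to\R$ is polyhedral, agrees with $f$ at integer points, and has the exchange property~\eqref{eq:exchange} on $\Delta$.
\item[(b)] An integer point $x$ maximizes $f-\ip p\cdot$ if and only if no point $x-e_i+e_j\in\Delta$ is better.
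\end{enumerate}
\end{fact}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:value}]
Restrict $f$ to the feasible bundles. Run the algorithm of Lemma~\ref{lem:master}(a) on $\bar f$ with $\varepsilon=\frac12$. Here $C\le nM$, so $\Lambda=O(\log(nM))$.

Our probes return integer points. By induction, in every probe $(A,w)$ the coordinates of $w$ outside $A$ are then integers. We can therefore round $w$ to an integer point $x\in\Delta(A,w)$ with $\norm{x-w}\le|A|$. In one round, query $x$ and all points $x-e_i+e_j\in\Delta$, and solve the system
\[
f(x-e_i+e_j)-f(x)\le p_j-p_i
\]
for $p$. A solution exists, because the polyhedral function $\bar f$ has a supergradient at $x$. By Fact~\ref{fact}(b), every solution is a supergradient of $\bar f$ at $x$. Return $x$ and the ranking by $p$, with ties broken by index.

Perturb $\bar f$ as in the proof of Theorem~\ref{thm:main}, with the $\nu_i$ linearly independent over the rationals. The probes have tolerance $1$, so the output is at expected distance at most $\frac12+12hN=O(n\log n)$ from the limit point $x^\circ$. The maximizers of $\bar f$ form the convex hull of the maximizers of $f$, and $\ip\nu\cdot$ takes distinct values at distinct integer points. By~\eqref{eq:limit}, $x^\circ$ is an optimal integer bundle. Rounding the output to an integer point of $\Delta$ adds at most $N$ to the distance.
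\end{proof}

\section{Capped Valuations}\label{sec:capped}

We end with the setting of~\cite[Appendix A]{KN}, where $f(S)=\max_{S'\subseteq S,\,|S'|=k}f(S')$ whenever $|S|\ge k$. Every OXS valuation with $k$ agents has this property.

\begin{proof}[Proof of Theorem~\ref{thm:capped}]
\emph{Upper bound.} Let $\Phi(S)=\{i\in S\mid f(S-i)=f(S)\}$ if $|S|>k$, and let $\Phi(S)=\emptyset$ if $|S|=k$. Because of the cap, $\Phi(S)\ne\emptyset$ whenever $|S|>k$. If $S'\subseteq S$ and $i\in\Phi(S')$, then $0\le f(S)-f(S-i)\le f(S')-f(S'-i)=0$. Hence $\Phi(S')\subseteq\Phi(S)$.

We maintain a set $V$ with $|V|\ge k$ and $f(V)=f([n])$, starting from $V=[n]$. A \emph{pass} sets $S=V$ and repeats the following round until $|S|=k$.
\begin{quote}
Order $\Phi(S)$ at random as $i_1,\dots,i_s$, and let $S_t=S\setminus\{i_1,\dots,i_t\}$. Compute $\Phi(S_t)$ for all $t\le\min(s,|S|-k)$. Let $t^*$ be the first $t$ with $|\Phi(S_t)|\le s/2$. For $t\le t^*$, mark $i_t$ if $i_t\in\Phi(S_{t-1})$. Replace $S$ by $S_{t^*}$.
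\end{quote}
The index $t^*$ exists because the last set $\Phi(S_t)$ is empty. Since $|\Phi(S)|$ halves in each round, a pass takes $O(\log n)$ rounds of $O(n^2)$ queries.

At the end of the pass we delete only the marked items from $V$, in the order in which they were marked. Each is deleted from a superset of the set for which it was marked, so $f(V)$ does not change.

A pass removes exactly $|V|-k$ items from $S$. Given that $t\le t^*$ and all earlier choices, $i_t$ is uniform in a set of at most $s$ items, and more than $s/2$ of them lie in $\Phi(S_{t-1})$. So each removed item is marked with probability at least $\frac12$, and a pass at least halves $|V|-k$ in expectation. After $\lceil2\log_2n\rceil$ passes, $|V|=k$ with probability at least $1-1/n$.

\emph{Lower bound.} Choose a uniformly random set $H$ of $k-1$ items. Give each other item an independent uniform color in $\{1,2\}$, and choose $\sigma\in\{1,2\}$ uniformly. There are $k$ unit-demand agents. For $a\in\{1,2\}$, agent $a$ has value $1$ for items of color $a$. Agent $\sigma$ and agents $3,\dots,k$ have value $2$ for items of $H$. All other values are $0$.

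Both colors occur except with probability $2^{k-n}\le\frac1{16}$. When they do, the optimal $k$-sets are exactly the sets $H+i$ where $i$ has color $3-\sigma$. A correct output therefore determines $\sigma$, given $H$ and the coloring.

Suppose that $S$ contains $\kappa$ colors. If $H\not\subseteq S$, then $f(S)=2|S\cap H|+\kappa$. If $H\subseteq S$, then $f(S)=2k-2$ for $\kappa=0$ and $f(S)=2k-1$ for $\kappa=2$. So the answer depends on $\sigma$ only if $H\subseteq S$ and $\kappa=1$. For a fixed query of size $k-1+j$, this event has probability at most
\[
\binom{k-1+j}{k-1}\binom n{k-1}^{-1}2^{1-j}\le2^k\binom n{k-1}^{-1}.
\]
After fixing its coins, a one-round algorithm with $q$ queries thus succeeds with probability at most $\frac12+\frac1{16}+q2^k\binom n{k-1}^{-1}$. This is at least $\frac23$ only if $q\ge\frac1{10}2^{-k}\binom n{k-1}$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

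Strong substitutes over divisible goods can be maximized to high accuracy in polylogarithmically many rounds. The reason is that goods on the two sides of a marginal-value threshold affect each other's optimum only up to an error measured by one number, and regret minimization makes that number small. Three questions remain.
\begin{itemize}
\item Can every gross substitutes valuation on $2^{[n]}$, capped or not, be maximized exactly in polylogarithmically many rounds? Our method is limited by rounding. The top half $U$ at a rounded bundle $x$ may be correlated with the rounding itself, so $w(U)-x(U)$ can be of order $n$.
\item What is the right power of the logarithm? For inverse polynomial accuracy and feasible marginal queries, the randomized round complexity lies between $\Omega(\log n/\log\log n)$ and $O(\log^5n)$.
\item Does the first part of Theorem~\ref{thm:value} hold for concave valuations that satisfy only the ordinary substitutes condition? The proofs of Lemmas~\ref{lem:mono} and~\ref{lem:split} use the fact that goods are exchanged one unit for one unit.
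\end{itemize}

\end{document}
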